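# A One-Induction Proof of the Estimation Error Bound for Imbalanced Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-unlabeled (PU) learning trains a classifier without labeled negative examples. For the case where positives are rare, Su, Chen and Xu introduced a reweighted risk and bounded the estimation error of its empirical minimizer. Bounds of this kind are normally assembled from three separately proved results: McDiarmid's inequality, symmetrization and the contraction lemma. In this paper, we replace all three by one inequality about a single data point, applied once for each point. The proof is self-contained and allows any dependence between the positive and unlabeled samples. It gives the original theorem with the coefficient of the positive-data complexity halved and with $\ln(1/\delta)$ in place of $\ln(4/\delta)$.

## 1 Introduction

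A clinic that screens for a rare disease may hold a few confirmed cases and many records with no diagnosis. It has positive (P) and unlabeled (U) data, but no negative (N) data, and a classifier that ignores the disease already has a small error. [Su *et al.*, 2021] address this by estimating, from PU data alone, the risk under a more balanced class prior. Their main guarantee, Theorem 2 of that paper, bounds the estimation error by the Rademacher complexities of the two samples.

Earlier arguments relevant to this theorem fall into three groups. The first controls the two-sided uniform deviation of the empirical risk and then doubles it. This is the usual method in PU learning [Niu *et al.*, 2016; Kiryo *et al.*, 2017]. The doubling makes the coefficient of the U complexity too large to give the theorem as stated.

The second group compares each classifier with the best one in the class, so that only a one-sided supremum is needed [Shalev-Shwartz and Ben-David, 2014, Chapter 26; Sutherland, 2025]. This is the simplest existing route to the stated constants that we know. It concentrates the supremum around its mean [McDiarmid, 1989], symmetrizes that mean with a ghost sample, and removes the loss by contraction [Ledoux and Talagrand, 1991; Meir and Zhang, 2003]. The first and last steps each need their own induction over the sample.

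The third group comes from online learning, where a potential is formed by replacing the rounds still to come with random signs [Cesa-Bianchi and Shamir, 2011; Rakhlin *et al.*, 2012; Rakhlin and Sridharan, 2015a]. Online methods have also been used to derive tail and generalization bounds [Rakhlin and Sridharan, 2015b; Lugosi and Neu, 2023].

In this paper, we apply such a potential directly to the deviation of the empirical risk. McDiarmid's martingale starts at the mean of the supremum, which must then be bounded by other means. Our potential is a supermartingale that starts at the Rademacher complexity itself, so the concentration argument finishes the proof.

Note that the ingredients have known sources. The potential is adapted from the work above, most closely [Rakhlin and Sridharan, 2015a, Lemmas 1 and 2]. The pairing of two functions in Eq. (5) is the device behind the contraction lemma, and Eq. (7) is the lemma of [Hoeffding, 1963] with its standard proof. We prove each of these steps where we use it.

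Our contributions are the following.

- We give a complete proof of the theorem with one induction and no ghost sample.
- We obtain smaller constants along the way, without assuming that the P and U samples are independent of each other.

## 2 Methodology

### 2.1 Formulation and Background

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,+1\}$, with $\pi=P(Y=+1)\in(0,1)$. We write $\mathbb E_p$, $\mathbb E_n$ and $\mathbb E_u$ for expectation under $P(x|Y=+1)$, $P(x|Y=-1)$ and $P(x)$. The sample P consists of $n_p$ i.i.d. points from $P(x|Y=+1)$, and the sample U of $n_u$ i.i.d. points from $P(x)$.

For a loss $\ell$ and a target prior $\pi'\in[0,1]$, the balanced risk of $g:\mathbb R^d\to\mathbb R$ is

$$\mathcal R(g)=\pi'\,\mathbb E_p\ell(g(x),+1)+(1-\pi')\,\mathbb E_n\ell(g(x),-1).$$

Define the non-negative weights

$$b=\frac{1-\pi'}{1-\pi},\qquad a=\pi'+b\pi=\frac{\pi'+\pi-2\pi'\pi}{1-\pi}.$$

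Since $\mathbb E_u=\pi\mathbb E_p+(1-\pi)\mathbb E_n$, we have

$$\mathcal R(g)=\pi'\,\mathbb E_p\ell(g(x),+1)+b\,\mathbb E_u\ell(g(x),-1)-b\pi\,\mathbb E_p\ell(g(x),-1).\tag{1}$$

This identity is Theorem 1 of [Su *et al.*, 2021]; see also [Charoenphakdee and Sugiyama, 2018]. Their estimator $\widehat{\mathcal R}(g)$ replaces $\mathbb E_p$ and $\mathbb E_u$ in Eq. (1) by averages over P and U.

The Rademacher complexity of a class $\mathcal G$ under a distribution $Q$ is

$$\mathfrak R_{n,Q}(\mathcal G)=\mathbb E_z\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(z_i)\ \ge 0,\tag{2}$$

where the points $z_i\sim Q$ and the uniform signs $\sigma_i$ are all independent. As usual, we take suprema over $\mathcal G$ to be measurable.

### 2.2 Recursion

In this part, we treat a single sample. Fix $Q$ and $n$ with $\mathfrak R_{n,Q}(\mathcal G)<\infty$. Suppose each $g\in\mathcal G$ is assigned a function $h_g$ such that, for all $g,g'$ and $x$,

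$$|h_g(x)|\le1,\qquad |h_g(x)-h_{g'}(x)|\le L\,|g(x)-g'(x)|.\tag{3}$$

A point $x$ contributes the deviation $D_x(g)=\mathbb E_Qh_g-h_g(x)$. For a bounded function $A:\mathcal G\to\mathbb R$ and $0\le m\le n$, define the potential

$$\Phi_m(A)=\mathbb E_z\mathbb E_\sigma\sup_g\Big\{A(g)+2L\sum_{i=1}^m\sigma_ig(z_i)\Big\}.\tag{4}$$

Here $A$ will be the deviation accumulated so far, and $m$ the number of points still to come. At the two ends,

$$\Phi_0(A)=\sup_gA(g),\qquad \Phi_n(0)=2Ln\,\mathfrak R_{n,Q}(\mathcal G).$$

Jensen's inequality in the last sign gives $\Phi_m\le\Phi_{m+1}$, so all the potentials are finite.

Fix $A$ and $m<n$, draw one point $x\sim Q$, and let $V=\Phi_m(A+D_x)$.

**The mean of $V$.** For any $B:\mathcal G\to\mathbb R$,

$$\begin{aligned}
\mathbb E_x\sup_g\{B(g)+D_x(g)\}
&\le\mathbb E_x\Big[\sup_g\big\{\tfrac12B(g)+h_g(x)\big\}+\sup_{g'}\big\{\tfrac12B(g')-h_{g'}(x)\big\}\Big]\\
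&\le\mathbb E_x\sup_{g,g'}\big\{\tfrac12B(g)+\tfrac12B(g')+L|g(x)-g'(x)|\big\}\\
&=\mathbb E_x\mathbb E_\sigma\sup_g\{B(g)+2L\sigma g(x)\}.
\end{aligned}\tag{5}$$

The first line splits the supremum in two and uses $\sup\mathbb E\le\mathbb E\sup$ on the half containing $\mathbb E_Qh_g$. The second line uses Eq. (3). For the third, the absolute value can be dropped because $g$ and $g'$ can be interchanged. The supremum then separates into $\frac12\sup_g\{B(g)+2Lg(x)\}+\frac12\sup_g\{B(g)-2Lg(x)\}$.

Taking $B(g)=A(g)+2L\sum_{i\le m}\sigma_ig(z_i)$ and averaging over the $z_i$ and $\sigma_i$, we obtain

$$\mathbb EV\le\Phi_{m+1}(A).\tag{6}$$

**The fluctuation of $V$.** Let $c$ be the value of $\Phi_m$ at the function $g\mapsto A(g)+\mathbb E_Qh_g$. This number does not depend on $x$, and $|h_g(x)|\le1$ gives $|V-c|\le1$.

The function $\psi(\lambda)=\ln\mathbb Ee^{\lambda V}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EV$. Its second derivative is the variance of $V$ under the distribution reweighted by $e^{\lambda V}/\mathbb Ee^{\lambda V}$, which is at most $1$ since $|V-c|\le1$. By Taylor's theorem,

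$$\ln\mathbb Ee^{\lambda V}\le\lambda\,\mathbb EV+\lambda^2/2.\tag{7}$$

For $\lambda\ge0$, Eqs. (6) and (7) give the one-point inequality

$$\mathbb E_x\,e^{\lambda\Phi_m(A+D_x)}\le e^{\lambda^2/2}\,e^{\lambda\Phi_{m+1}(A)}.\tag{8}$$

Iterating it, we have

**Lemma 1.** *Assume Eq. (3), and let $x_1,\dots,x_n$ be i.i.d. from $Q$. Define $W$ by*

$$\sup_g\frac1n\sum_{i=1}^nD_{x_i}(g)=2L\,\mathfrak R_{n,Q}(\mathcal G)+\frac W{\sqrt n}.$$

*Then $\mathbb Ee^{tW}\le e^{t^2/2}$ for every $t\ge0$.*

*Proof.* Let $S_k=\sum_{i\le k}D_{x_i}$ and $M_k=\mathbb Ee^{\lambda\Phi_{n-k}(S_k)}$. Condition on $x_1,\dots,x_k$ and apply Eq. (8) with $A=S_k$ and $m=n-k-1$. This gives $M_{k+1}\le e^{\lambda^2/2}M_k$, so $M_n/M_0\le e^{n\lambda^2/2}$. Since $\Phi_0(S_n)-\Phi_n(0)=\sqrt n\,W$, the choice $\lambda=t/\sqrt n$ proves the claim. □

### 2.3 Theoretical Properties

We use the assumptions of [Su *et al.*, 2021]. The loss is $L_\ell$-Lipschitz in its first argument and satisfies the symmetry condition $\ell(t,+1)+\ell(t,-1)=1$. Losses are non-negative, so symmetry gives $0\le\ell\le1$.

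Let $g^*$ and $\widehat g_{\rm PU}$ minimize $\mathcal R$ and $\widehat{\mathcal R}$ over $\mathcal G$, respectively. Write

$$\mathfrak R_p=\mathfrak R_{n_p,P(x|Y=+1)}(\mathcal G),\qquad\mathfrak R_u=\mathfrak R_{n_u,P(x)}(\mathcal G).$$

**Theorem 1.** *Under these assumptions, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$:*

$$\mathcal R(\widehat g_{\rm PU})-\mathcal R(g^*)\le2aL_\ell\mathfrak R_p+2bL_\ell\mathfrak R_u+2a\sqrt{\frac{\ln(1/\delta)}{2n_p}}+2b\sqrt{\frac{\ln(1/\delta)}{2n_u}}.$$

*Proof.* We may assume that both complexities are finite. By symmetry, Eq. (1) becomes

$$\mathcal R(g)=a\,\mathbb E_p\ell(g(x),+1)+b\,\mathbb E_u\ell(g(x),-1)-b\pi,$$

and the same formula holds for $\widehat{\mathcal R}$ with sample averages. For each $y$, the functions

$$h_g(x)=\ell(g(x),y)-\ell(g^*(x),y)$$

satisfy Eq. (3) with $L=L_\ell$. Apply Lemma 1 to P with $y=+1$ and to U with $y=-1$, and denote the resulting quantities by $D^p,W_p$ and $D^u,W_u$. Since $\widehat{\mathcal R}(\widehat g_{\rm PU})\le\widehat{\mathcal R}(g^*)$,

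$$\begin{aligned}
\mathcal R(\widehat g_{\rm PU})-\mathcal R(g^*)
&\le(\mathcal R-\widehat{\mathcal R})(\widehat g_{\rm PU})-(\mathcal R-\widehat{\mathcal R})(g^*)\\
&=\frac a{n_p}\sum_{x\in\rm P}D^p_x(\widehat g_{\rm PU})+\frac b{n_u}\sum_{x\in\rm U}D^u_x(\widehat g_{\rm PU})\\
&\le2aL_\ell\mathfrak R_p+2bL_\ell\mathfrak R_u+\frac a{\sqrt{n_p}}W_p+\frac b{\sqrt{n_u}}W_u.
\end{aligned}$$

The last two terms equal $(a/\sqrt{n_p}+b/\sqrt{n_u})\,\overline W$, where $\overline W$ is a fixed convex combination of $W_p$ and $W_u$. Convexity of the exponential gives $\mathbb Ee^{t\overline W}\le e^{t^2/2}$, whatever the dependence between P and U. By Markov's inequality,

$$\Pr(\overline W>t)\le e^{-t^2}\,\mathbb Ee^{t\overline W}\le e^{-t^2/2}.$$

Take $t=\sqrt{2\ln(1/\delta)}$. □

In our notation, the bound in Theorem 2 of [Su *et al.*, 2021] is

$$4aL_\ell\mathfrak R_p+2bL_\ell\mathfrak R_u+2a\sqrt{\frac{\ln(4/\delta)}{2n_p}}+2b\sqrt{\frac{\ln(4/\delta)}{2n_u}}.\tag{9}$$

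Each term is at least the corresponding term of Theorem 1, and there is nothing to prove for $\delta\ge1$. Their theorem therefore follows in full.

**Non-negativity of the loss.** The original statement leaves the convention $\ell\ge0$ implicit, but it is false without it. Let $x=1$ on positives and $x=0$ on negatives. Take $\pi=\pi'=1/4$, $n_p=n_u=100$, $\mathcal G=\{0,\ x\mapsto x\}$ and $\ell(t,y)=\frac12-Kyt$ with $K>0$.

With probability $4^{-100}$, every U point equals $1$. Then $\widehat g_{\rm PU}=0$ and the estimation error is $K/4$. On the other hand, $a=1/2$, $b=1$ and $\mathfrak R_p,\mathfrak R_u\le1/20$, so Eq. (9) is at most $K/5$ plus terms independent of $K$. The bound thus fails for $\delta<4^{-100}$ and large $K$.

## 3 Comparisons

In this section, we compare our proof with the classical ones. The proof of [Su *et al.*, 2021] is in a supplement that we have not seen, so our baselines are the first two routes of Section 1.

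**Methods.** The *two-sided* route is that of [Niu *et al.*, 2016], who treat $\pi'=\pi$. The *centered* route subtracts the loss of $g^*$ and then applies McDiarmid's inequality, symmetrization and contraction to each sample.

**Evaluation.** The classical routes are short if those three results are quoted, as ours is if Lemma 1 is quoted. We therefore compare complete arguments, including the proofs of their tools.

| | Two-sided | Centered | Ours |
|---|---|---|---|
| Coefficients of $L_\ell\mathfrak R_p$, $L_\ell\mathfrak R_u$ | $4a,\ 4b$ | $2a,\ 2b$ | $2a,\ 2b$ |
| Implies Eq. (9) | no | yes | yes |
| Inductions over the sample | two | two | one |
| Ghost sample and exchange argument | yes | yes | no |
| Separate bound on the mean of the full supremum | yes | yes | no |
| Rademacher complexity of the loss class | yes | yes | no |

**Results.** All three proofs use Hoeffding's lemma, the pairing of two functions and Markov's inequality. The classical proofs place the first inside a martingale induction and the second inside a contraction induction, and then join the two by symmetrization.

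In our proof, both act on the same random variable $V$, so one induction suffices. All that remains of symmetrization is the splitting of $B$ into halves in Eq. (5). The points $z_i$ in the potential are those of the definition in Eq. (2), and they are never exchanged with the data. The smaller constants can also be reached by the centered route, so the gain over that route lies in the structure of the proof.

## 4 Conclusion

We have proved the estimation error bound for imbalanced PU learning by iterating the one-point inequality in Eq. (8). The potential starts at the complexity term and ends at the supremum to be controlled, which removes the need for separate concentration, symmetrization and contraction theorems.

Like the original bound, ours uses only the range of the loss to control fluctuations. The range enters through the variance estimate behind Eq. (7), and refining that estimate is a natural direction for future work.

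## References

[Cesa-Bianchi and Shamir, 2011] Nicolò Cesa-Bianchi and Ohad Shamir. Efficient transductive online learning via randomized rounding. *arXiv*, 1106.2429, 2011.

[Charoenphakdee and Sugiyama, 2018] Nontawat Charoenphakdee and Masashi Sugiyama. Positive-unlabeled classification under class prior shift and asymmetric error. *arXiv*, 1809.07011, 2018.

[Hoeffding, 1963] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.

[Kiryo *et al.*, 2017] Ryuichi Kiryo, Gang Niu, Marthinus Christoffel du Plessis, and Masashi Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NIPS*, pages 1675–1685, 2017.

[Ledoux and Talagrand, 1991] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Lugosi and Neu, 2023] Gábor Lugosi and Gergely Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. *arXiv*, 2305.19674, 2023.

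[McDiarmid, 1989] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Meir and Zhang, 2003] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

[Niu *et al.*, 2016] Gang Niu, Marthinus Christoffel du Plessis, Tomoya Sakai, Yao Ma, and Masashi Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In *NIPS*, pages 1199–1207, 2016.

[Rakhlin and Sridharan, 2015a] Alexander Rakhlin and Karthik Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. *arXiv*, 1503.01212, 2015.

[Rakhlin and Sridharan, 2015b] Alexander Rakhlin and Karthik Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *arXiv*, 1510.03925, 2015.

[Rakhlin *et al.*, 2012] Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan. Relax and localize: From value to algorithms. *arXiv*, 1204.0870, 2012.

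[Shalev-Shwartz and Ben-David, 2014] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[Su *et al.*, 2021] Guangxin Su, Weitong Chen, and Miao Xu. Positive-unlabeled learning from imbalanced data. In *IJCAI*, pages 2995–3001, 2021.

[Sutherland, 2025] Danica J. Sutherland. Rademacher complexity. Lecture notes for CPSC 532D, Chapter 5, University of British Columbia, 2025.
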